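\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[margin=2.4cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{5pt}{}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Jc}{\mathcal{J}}
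\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\title{\bf Convex reformulations for smooth input-affine MPC problems:\\
The exact system class and the number of subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent\textbf{\textit{Abstract}.} {\bf We determine when the constraints of an input-affine NMPC problem decompose, in the original state coordinates, into finitely many convex sets. For continuously differentiable dynamics, a compact convex state set, and box-constrained inputs that act independently at some state, we give a necessary and sufficient condition and the least number $s$ of sets. For every single-input system in this class, and for costs that are convex in the state and an artificial input, the $s^N$ subproblems for horizon $N$ can be replaced by polynomially many in two situations: for Euler discretizations of a fixed time span, and for all horizons under a condition of real positive eigenvalues. The same holds for several inputs under a decoupling condition. We show that the first bound is essentially sharp and illustrate the results with three examples.}

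\section{Introduction}

Nonlinear model predictive control (NMPC) relies on an optimal control problem (OCP) that is in general non-convex, so that numerical solvers offer only local guarantees. Setups in which convex programming delivers the global optimum are therefore valuable. Following work on bilinear systems \cite{SM13,SKM21}, Kl\"adtke and Schulze Darup \cite{KS22} found such a setup for systems $x^+=Ax+g(x)bu$ with a scalar input. Their main theorem states that a condition on the sign and curvature of $g$ allows the constraints of the exactly linearized system to be split into $s$ convex sets. An OCP with horizon $N$ then splits into $s^N$ convex subproblems, much as for piecewise affine systems \cite{MR03}. The same authors extended the approach to a multi-input class in \cite{KS23}. These works give sufficient conditions and leave open how large the system class can be. Moreover, only $31$ of $3^{15}$ subproblems turn out to be feasible in one example of \cite{KS22}, and we are not aware of a general bound that accounts for such savings.

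In this paper, we address both issues for continuously differentiable input-affine systems with a compact convex state set and box-constrained inputs that act independently at some state. Our first result replaces the main theorem of \cite{KS22} by an equivalence, for any number of inputs. A finite convex decomposition in the original state coordinates exists if and only if the system has a certain normal form, which allows for a nonlinear drift. The result also identifies the smallest decomposition and shows that the input gains can vanish only along hyperplanes. Our second result uses this rigidity to bound how often a trajectory crosses these hyperplanes. For Euler discretizations of single-input systems with $n$ states, a horizon of duration $T$ requires at most $(2s^2N^n)^{\lceil T/\tau\rceil}$ subproblems instead of $s^N$, where $\tau>0$ is independent of the step size. Under an eigenvalue condition, a polynomial bound holds for every horizon. As in \cite{KS22}, the costs have to be convex in the state and an artificial input.

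The crossing bounds adapt classical ideas from the theory of disconjugate equations \cite{Polya22,Nehari69,Levin69,Hartman78}. In control, related bounds are known for linear time-invariant systems \cite{GRT24} and for autonomous conewise linear systems \cite{D24}. Here, they have to hold for nonlinear systems and for all admissible inputs at once.

The paper proceeds as follows. Section~\ref{sec:basics} fixes the setting and recalls the result of \cite{KS22}. Section~\ref{sec:class} characterizes the systems with a finite convex decomposition. Section~\ref{sec:count} gives upper and lower bounds on the number of subproblems. Section~\ref{sec:examples} contains three examples, and Section~\ref{sec:summary} lists open questions.

\section{Basics on NMPC and convex decompositions}\label{sec:basics}

We consider systems $x(k+1)=f(x(k),u(k))$ with
\begin{equation}\label{eq:system}
f(x,u)=f_0(x)+\sum_{i=1}^m f_i(x)u_i,\qquad x\in\Xc\subset\R^n,\qquad u\in\Uc:=[-1,1]^m .
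\end{equation}
Any other compact box with non-empty interior reduces to $\Uc$ by shifting and scaling the inputs. Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

\subsection{Nonlinear model predictive control}

The dynamics and the constraints are captured by the transition set and the set of admissible trajectories,
\begin{align*}
\Gamma&:=\{(x,f(x,u))\mid x\in\Xc,\ u\in\Uc\},\\
\Pc_N&:=\{(x(0),\dots,x(N))\mid (x(k),x(k+1))\in\Gamma\ \text{for}\ k=0,\dots,N-1\}.
\end{align*}
NMPC minimizes a sum of stage costs and a terminal cost $\varphi(x(N))$ over those admissible trajectories that start at the current state and end in a terminal set $\Tc$.

\subsection{Convex decompositions}

Let $s_N$ be the least number of convex sets whose union is $\Pc_N$, with $s_N=\infty$ if there is no such finite family. Since $\Pc_1=\Gamma$, we have $s_N\le s_1^N$. Auxiliary variables cannot reduce these numbers, because projections of convex sets are convex.

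The result \cite[Thm.~2]{KS22} concerns $f(x,u)=Ax+g(x)bu$ with $u\in[\underline u,\overline u]$, $\underline u<0<\overline u$, a controllable pair $(A,b)$, and $g(0)\neq0$. It assumes that $\Xc$ is a union of $s$ convex sets, the first containing the origin in its interior, and that $g$ is non-negative and concave or non-positive and convex on each of them. It concludes that the admissible pairs $(x,v)$ of the exactly linearized system $x^+=\widehat Ax+\hat bv$ form a union of $s$ convex sets. The linear map $(x,v)\mapsto(x,\widehat Ax+\hat bv)$ is injective and takes these pairs onto $\Gamma$. In our notation, the conclusion thus reads $s_1\le s$.

\section{System specification and minimal decomposition}\label{sec:class}

We will show that the relevant systems are of the form
\begin{equation}\label{eq:normal}
f(x,u)=Ax+a+\sum_{i=1}^m b_i\big(d_i(x)+g_i(x)u_i\big)
\end{equation}
with scalar functions $d_i,g_i$ and a constant matrix $B:=(b_1\ \cdots\ b_m)$ of rank $m$. The artificial inputs $v_i:=d_i(x)+g_i(x)u_i$ turn \eqref{eq:normal} into $x^+=Ax+a+Bv$. The sufficient condition is a direct extension of the argument in \cite{KS22} and needs no smoothness.

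\begin{lem}\label{lem:sufficient}
Let $f$ be as in \eqref{eq:normal}, and let $\Xc$ be a union of convex sets $\Xc_1,\dots,\Xc_s$ on each of which all functions $|g_i|+d_i$ and $|g_i|-d_i$ are concave. Then the sets
\begin{equation}\label{eq:Zj}
\Zc_j:=\{(x,v)\mid x\in\Xc_j,\ |v_i-d_i(x)|\le|g_i(x)|\ \text{for}\ i=1,\dots,m\}
\end{equation}
are convex, and $\Gamma$ is the image of their union under $(x,v)\mapsto(x,Ax+a+Bv)$.
\end{lem}

\begin{proof}
The inequalities read $-(|g_i|-d_i)\le v_i\le|g_i|+d_i$ and are therefore convex on $\Xc_j$. Every $u\in\Uc$ yields a $v$ that satisfies them. Conversely, such a $v$ is generated by $u_i=(v_i-d_i(x))/g_i(x)$ if $g_i(x)\neq0$ and by $u_i=0$ otherwise.
\end{proof}

After normalizing the input, the systems of \cite{KS22} correspond to $m=1$, $a=0$, and $d_1=cg_1$ with a constant $|c|<1$. For the converse, we presuppose no structure beyond the following.

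\begin{assum}\label{assum:smooth}
The set $\Xc$ is compact and convex with non-empty interior. The maps $f_0,\dots,f_m$ are continuously differentiable ($C^1$) on a neighborhood of $\Xc$, and $f_1(x),\dots,f_m(x)$ are linearly independent for at least one $x\in\Xc$.
\end{assum}

Under this assumption, the open set
\[
\Omega:=\{x\in\interior\Xc\mid f_1(x),\dots,f_m(x)\ \text{are linearly independent}\}
\]
is non-empty. We call the closures of its connected components \emph{cells}.

\begin{thm}\label{thm:class}
Let Assumption~\ref{assum:smooth} hold. Then $\Gamma$ is a finite union of convex sets if and only if $f$ has the form \eqref{eq:normal} on $\Xc$, with $C^1$ functions $d_i,g_i$ that satisfy the following conditions for every $i$.
\begin{enumerate}
\item[(a)] Within $\interior\Xc$, the zero set of $g_i$ is a union of finitely many (possibly zero) hyperplanes, no two of which meet in $\Xc$.
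\item[(b)] The functions $|g_i|+d_i$ and $|g_i|-d_i$ are concave on every connected component of $\{x\in\interior\Xc\mid g_i(x)\neq0\}$.
\end{enumerate}
In this case, there are finitely many cells $\Xc_1,\dots,\Xc_s$, they satisfy the conditions of Lemma~\ref{lem:sufficient}, and the resulting decomposition is minimal, i.e., $s_1=s$.
\end{thm}

\begin{proof}
Suppose that \eqref{eq:normal}, (a), and (b) hold. Then $\Omega$ arises from $\interior\Xc$ by removing finitely many hyperplanes. Hence, the cells are convex, finite in number, and cover $\Xc$. By (b) and continuity, Lemma~\ref{lem:sufficient} applies and gives $s_1\le s$.

Conversely, let $\Gamma=\Cc_1\cup\dots\cup\Cc_M$ with convex sets $\Cc_l$. Since $\Gamma$ is compact, we may take them to be closed. We derive \eqref{eq:normal}, (a), (b), and $s\le M$ in five steps.

\emph{Step 1: The input directions are locally constant.}
Fix $i$, and let $u[t]$ be the input with $i$-th entry $t$ and all other entries equal to $1$. The sets
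\[
\{(x,t)\in\Omega\times(-1,1)\mid (x,f(x,u[t]))\in\Cc_l\}
\]
form a finite, relatively closed cover of $\Omega\times(-1,1)$, so the union of their interiors is dense. Let $(x,t)$ lie in one of these interiors, and let $\xi\in\R^n$. For small $|\delta|$ and $|\eta|$, the points of $\Gamma$ associated with $(x+\delta\xi,t+\eta)$ and $(x-\delta\xi,t-\eta)$ lie in the same $\Cc_l$, and so does their midpoint. For fixed $\eta$ and $\delta\to0$, this gives
\[
f(x,u[t])+\delta\eta\,Df_i(x)\xi+o(\delta)\in f(x,\Uc).
\]
Thus, both $Df_i(x)\xi$ and its negative lie in the tangent cone of the parallelotope $f(x,\Uc)$ at $f(x,u[t])$. This cone is $\R f_i(x)-\sum_{j\neq i}\R_{\ge0}f_j(x)$, and its largest subspace is $\R f_i(x)$. Hence, $Df_i(x)\xi\in\R f_i(x)$ for all $\xi$. The derivative of $f_i/\|f_i\|$ therefore vanishes on a dense subset of $\Omega$, and by continuity on $\Omega$. On every component $E$ of $\Omega$, we obtain
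\begin{equation}\label{eq:direction}
f_i(x)=\|f_i(x)\|\,b_i^E
\end{equation}
with constant, linearly independent unit vectors $b_1^E,\dots,b_m^E$.

\emph{Step 2: Concavity.}
For $p\in\R^n$, the function
\[
\psi_p(x):=\max_{u\in\Uc}p^\top f(x,u)=p^\top f_0(x)+\sum_{i=1}^m|p^\top b_i^E|\,\|f_i(x)\|
\]
is $C^1$ on $E$. Let $\psi(t)$ be its restriction to a segment in $E$. For each $t$, choose a maximizing input and an index $l(t)$ such that $\Cc_{l(t)}$ contains the associated point of $\Gamma$. If $t<t'$ and $l(t)=l(t')$, then $\psi$ lies on or above its chord on $[t,t']$, and so $\psi'(t)\ge\psi'(t')$. If $\psi'$ failed to be non-increasing, the intermediate value theorem would provide $t_0<\dots<t_M$ with $\psi'(t_0)<\dots<\psi'(t_M)$. Two of these points share an index, which is a contradiction. Hence, $\psi_p$ is concave on segments in $E$. Choosing $p$ with $p^\top b_i^E=1$ and $p^\top b_j^E=0$ for $j\ne i$, we see that the same holds for $\|f_i\|=(\psi_p+\psi_{-p})/2$.

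Next, fix $x\in E$. The set of $x'\in E$ with $[x,x']\subset E$ is open and contains $x$. It is also closed in $E$. Indeed, along such a segment we have \eqref{eq:direction} and $\|f_i\|\ge\min\{\|f_i(x)\|,\|f_i(x')\|\}$. Both relations persist when $x'$ tends to a point of $E$, so the limiting segment lies in $\Omega$ and hence in $E$. Since $E$ is connected, it is convex. Consequently, $\psi_p$ and $\|f_i\|$ are concave on $\overline E$.

\emph{Step 3: There are at most $M$ cells.}
Choose a point $x_E$ in each component $E$. Since $f(x_E,\Uc)$ has dimension $m$, some $\Cc_l$ has an $m$-dimensional fiber over $x_E$. Suppose that the same $\Cc_l$ serves for $E$ and $E'$. By convexity, its fiber over every $x\in[x_E,x_{E'}]$ has dimension at least $m$. This fiber is contained in $f(x,\Uc)$, so the segment lies in $\Omega$ and $E=E'$. Thus, $s\le M$.

\emph{Step 4: The normal form.}
Let $x\in\overline E$ with $f_i(x)=0$, and let $\gamma_i$ be the gradient of $(b_i^E)^\top f_i$ at $x$. This function equals $\|f_i\|$ on $\overline E$, so concavity gives $\gamma_i^\top(x'-x)\ge\|f_i(x')\|>0$ for $x'\in E$. Differentiating \eqref{eq:direction} in $E$ and passing to the limit, we find
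\begin{equation}\label{eq:simplezero}
Df_i(x)=b_i^E\gamma_i^\top\neq0 .
\end{equation}

We claim that the union $K$ of the cells, which is closed by Step~3, equals $\Xc$. Otherwise, since $\interior\Xc$ is connected, there is a point $z\in\interior\Xc\setminus K$ that is closer to $K$ than to the boundary of $\Xc$. Let $x\in\overline E$ be a point of $K$ nearest to $z$. Choose $\xi$ with $\xi^\top(z-x)>0$ and with $\gamma_i^\top\xi\neq0$ for all $i$ such that $f_i(x)=0$. For small $t>0$, the point $x+t\xi$ is closer to $z$ than $x$ is, so it lies in $\interior\Xc\setminus K$. On the other hand, by \eqref{eq:direction} and \eqref{eq:simplezero}, the vectors $f_i(x+t\xi)$ are non-zero and their directions tend to $\pm b_i^E$ as $t\to0$. Hence, $x+t\xi\in\Omega\subset K$, a contradiction.

At every $x\in\overline E$, the line $\R b_i^E$ is spanned by $f_i(x)$ or, if $f_i(x)=0$, is the range of $Df_i(x)$. Intersecting cells therefore have the same lines. Since finitely many closed cells cover the connected set $\Xc$, all cells have the same lines. We fix unit vectors $b_i$ on them and obtain $f_i=g_ib_i$ with $g_i:=b_i^\top f_i$. If $p$ is orthogonal to all $b_i$, then $\psi_{\pm p}=\pm p^\top f_0$, so $p^\top f_0$ is affine on each cell. Its gradient is continuous and takes finitely many values on $\Xc$, and so it is constant. The component of $f_0$ orthogonal to the $b_i$ is thus an affine map $Ax+a$. Writing the remaining component as $\sum_i b_id_i(x)$ yields \eqref{eq:normal}.

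\emph{Step 5: The zero sets.}
Fix $i$ and omit it from the notation. The single-input system $x^+=b(d(x)+g(x)u)$ satisfies Assumption~\ref{assum:smooth}, and its transition set is an affine image of $\Gamma$. We may therefore apply Steps 1--4 to it. They show that $\{x\in\interior\Xc\mid g(x)\ne0\}$ is dense in $\Xc$ and has finitely many components, all of them convex. They also show that $\psi_{\pm b}=|g|\pm d$ is concave on the closure of each component, which proves (b), and that $\nabla g\neq0$ at every zero of $g$ in $\Xc$.

Let $x\in\interior\Xc$ be a zero, let $\gamma:=\nabla g(x)$, and let $H$ be the hyperplane through $x$ orthogonal to $\gamma$. By the implicit function theorem, $x$ has a neighborhood in which each of the sets $\{g>0\}$ and $\{g<0\}$ is connected and accumulates at $x$. These sets lie in components $E_+$ and $E_-$, respectively. Concavity of $|g|$ on their closures gives
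\[
\gamma^\top(x'-x)\ge g(x')>0\quad\text{for }x'\in E_+,\qquad
\gamma^\top(x'-x)\le g(x')<0\quad\text{for }x'\in E_- .
\]
Neither component meets $H$. Hence, $g$ vanishes on $H$ near $x$, and $\nabla g$ is orthogonal to $H$ there. This argument shows that the set of points of $H\cap\interior\Xc$ with $g=0$ and $\nabla g\perp H$ is relatively open. It is also relatively closed, so it is all of $H\cap\interior\Xc$. By continuity, $g=0$ and $\nabla g\perp H$ on $H\cap\Xc$. Since $\nabla g\ne0$ there, distinct hyperplanes of this kind cannot meet in $\Xc$. Finally, any $j$ of them divide $\interior\Xc$ into $j+1$ regions, each containing a component. They are thus finite in number, which proves (a).
\end{proof}

In particular, for a $C^1$ gain on a compact convex state set, the sign and curvature condition of \cite{KS22} is necessary. For several inputs, Theorem~\ref{thm:class} shows that each input must act along a fixed direction through its own scalar gain. The drift may be nonlinear only along these directions, and its curvature must be dominated by that of the gains.

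\section{Convex reformulations with few subproblems}\label{sec:count}

Unless stated otherwise, we now suppose that Assumption~\ref{assum:smooth} holds and that $s_1<\infty$, and we fix a normal form as in Theorem~\ref{thm:class}. We call the hyperplanes in (a) that meet $\interior\Xc$ \emph{cuts} and denote their total number by $q$. For each cut $H$, we choose a unit normal $w_H$ and a point $x_H\in H\cap\interior\Xc$, and we set $y_H(x):=w_H^\top(x-x_H)$.

\subsection{Scenario-based evaluation}

Let $\varphi$ and $\Tc$ be convex, and let the stage cost $\hat\ell(x,v)$ be convex on each set $\Zc_j$ of the minimal decomposition. By Lemma~\ref{lem:sufficient}, the OCP for the current state $x$ reads
\begin{equation}\label{eq:OCP}
\begin{aligned}
V(x):=\inf\ \ &\varphi(x(N))+\sum_{k=0}^{N-1}\hat\ell(x(k),v(k))\\
\text{s.t.}\ \ &x(0)=x,\qquad x(N)\in\Tc,\\
&x(k+1)=Ax(k)+a+Bv(k),\qquad (x(k),v(k))\in\Zc_1\cup\dots\cup\Zc_s\qquad(k<N).
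\end{aligned}
\end{equation}
As in \cite{KS22}, a \emph{scenario} is a sequence $(j_0,\dots,j_{N-1})$ of cell indices. Imposing $(x(k),v(k))\in\Zc_{j_k}$ turns \eqref{eq:OCP} into a convex subproblem. A scenario \emph{covers} a trajectory if $x(k)\in\Xc_{j_k}$ for all $k<N$. A list of scenarios is \emph{complete} if it covers all admissible trajectories. For a complete list, $V(x)$ is the smallest value of the listed subproblems, whatever the state, the costs, and the terminal set. Moreover, $s_N$ is at most the length of the list.

We generate scenarios from signs. For $\sigma\in\{-1,1\}^q$, let $\Xc^\sigma:=\{x\in\Xc\mid\sigma_Hy_H(x)\ge0\text{ for all }H\}$. Every cell is of this form. Conversely, every non-empty $\Xc^\sigma$ lies in a cell. To see this, take a relative interior point $x^\ast$ of $\Xc^\sigma$ and a cell $\Xc^{\sigma'}$ containing it. For each $H$, either $y_H$ vanishes on $\Xc^\sigma$, or $\sigma_Hy_H(x^\ast)>0$ and hence $\sigma'_H=\sigma_H$. Thus, $\Xc^\sigma\subseteq\Xc^{\sigma'}$. We fix one such cell for each non-empty $\Xc^\sigma$. A sequence $\sigma(0),\dots,\sigma(N-1)$ then yields a scenario that covers all trajectories with $\sigma_H(k)y_H(x(k))\ge0$ for all $H$ and $k$.

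Let $\var(y)$ denote the number of sign changes in a finite sequence $y$ after deleting its zeros. If $y$ has length $W$ and $\var(y)\le n$, then $\sigma(k)y(k)\ge0$ holds for some sequence $\sigma(k)\in\{-1,1\}$ with at most $n$ switches. The number of these sequences is
\begin{equation}\label{eq:Sn}
S_n(W):=2\sum_{j=0}^n\binom{W-1}{j}\le 2W^n .
\end{equation}
Our task is therefore to bound the sign changes of $y_H(x(k))$.

\subsection{The dynamics relative to a cut}

Let $I_H$ be the set of indices $i$ for which $g_i$ vanishes on $H\cap\Xc$. For $i\in I_H$, we define
\[
r_{H,i}(x,t):=d_i(x)-d_i(x_H)-\nabla d_i(x_H)^\top(x-x_H)+g_i(x)t .
\]

\begin{lem}\label{lem:sector}
For each cut $H$ and each $i\in I_H$, there is a compact interval $\Theta_{H,i}$, which does not depend on $A$, $a$, or $B$, such that $r_{H,i}(x,t)\in y_H(x)\,\Theta_{H,i}$ for all $x\in\Xc$ and $|t|\le1$.
\end{lem}

\begin{proof}
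By (a), $H\cap\Xc$ meets no other cut of $g_i$, so it lies in the closure of a single component from (b). Since $g_i=0$ on $H\cap\Xc$, both $d_i$ and $-d_i$ are concave there. Thus, $d_i$ is affine on $H\cap\Xc$, and $r_{H,i}(\cdot,t)$ vanishes on this set. Choose $\delta>0$ with $x_H\pm\delta w_H\in\Xc$. For $x\in\Xc\setminus H$, join $x$ to the one of these two points that lies on the other side of $H$. The segment meets $H\cap\Xc$ within distance $|y_H(x)|\diam(\Xc)/\delta$ of $x$. The claim follows since $r_{H,i}(\cdot,t)$ is Lipschitz on $\Xc$, uniformly in $|t|\le1$.
\end{proof}

We take the smallest such intervals and introduce
\[
A_H:=A+\sum_{i\in I_H}b_i\nabla d_i(x_H)^\top,\qquad
\Jc_H:=\Big\{A_H+\sum_{i\in I_H}\theta_ib_iw_H^\top\ \Big|\ \theta_i\in\Theta_{H,i}\Big\}.
\]
With $a_H:=(A-I)x_H+a+\sum_{i\in I_H}b_id_i(x_H)$, Lemma~\ref{lem:sector} shows that every admissible trajectory satisfies
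\begin{equation}\label{eq:LTV}
x(k+1)-x_H=J_k\,(x(k)-x_H)+a_H+\sum_{i\notin I_H}b_iv_i(k)\qquad\text{with some }J_k\in\Jc_H .
\end{equation}
For a single input, an affine gain, and an affine drift, $\Jc_H$ simply consists of the Jacobians $\partial f/\partial x$ for $u\in\Uc$.

We call $H$ \emph{decoupled} if
\[
w_H^\top A_H^{\,j}\,b_i=0\qquad\text{for all }i\notin I_H\text{ and }j=0,\dots,n-1 .
\]
This means that the inputs that remain effective on $H$ do not affect $y_H$ through $A_H$. For $m=1$, every cut is decoupled.

\subsection{Bounding the sign changes}

The matrices $J_k$ in \eqref{eq:LTV} differ only by an injection of the output $y_H$. The next lemma treats systems of this kind. Its first part combines the factorization idea of P\'olya \cite{Polya22} with an angle bound in the spirit of Nehari \cite{Nehari69}. Its second part is a version of the real-root criterion of Levin and Hartman \cite{Levin69,Hartman78}. We prove both in the form needed here.

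\begin{lem}\label{lem:signs}
Let $\xi(k+1)=M_k\xi(k)$ in $\R^r$ for $k=0,\dots,\nu-1$, where $M_k=M+\beta_kc^\top$ and $c\neq0$. Let $y(k):=c^\top\xi(k)$ for $k=0,\dots,\nu$. Then $\var(y)\le r-1$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\nu\,\|M_k-I\|<1$ for all $k$.
\item[(ii)] $\beta_k=\theta_kb$ with $\theta_k$ in a compact interval $\Theta$, and all eigenvalues of $M+\theta bc^\top$ are real and positive for every $\theta\in\Theta$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $\nu\ge1$. We use the following discrete version of Rolle's theorem:
\begin{equation}\label{eq:rolle}
\eta(k+1)=\delta_k\eta(k)+\tilde\eta(k)\ \text{ with }\delta_k>0\qquad\Longrightarrow\qquad\var(\eta)\le\var(\tilde\eta)+1 .
\end{equation}
Indeed, dividing $\eta(k)$ by $\delta_0\cdots\delta_{k-1}$ reduces this to $\delta_k=1$. In that case, $j+1$ entries of $\eta$ with alternating signs enclose $j$ increments with alternating signs.

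(i) Apply the orthogonal Hessenberg reduction to $M^\top$ with first basis vector $c/\|c\|$. In the new basis, $y$ is a positive multiple of $\xi_1$, and $M$ vanishes above its first superdiagonal. The term $\beta_kc^\top$ changes only the first column. All $M_k$ are therefore lower Hessenberg with the same superdiagonal entries $m_1,\dots,m_{r-1}$.

For $z\ne0$, the angle between $z$ and $M_kz\ne0$ is at most $\arcsin\|M_k-I\|\le\frac\pi2\|M_k-I\|<\frac{\pi}{2\nu}$. Hence, $\Phi_k:=M_{k-1}\cdots M_0$, with $\Phi_0:=I$, satisfies $z^\top\Phi_kz>0$ for all $z\neq0$ and $k\le\nu$. Its leading principal minors are thus positive. So $\Phi_k=L_kR_k$, where $L_k$ is lower triangular with unit diagonal and $R_k$ is upper triangular with positive diagonal. This implies
\[
L_{k+1}^{-1}M_kL_k=R_{k+1}R_k^{-1}.
\]
The left-hand side is lower Hessenberg with superdiagonal $m_1,\dots,m_{r-1}$. The right-hand side is upper triangular with positive diagonal. Both are therefore bidiagonal, and $\eta(k):=L_k^{-1}\xi(k)$ satisfies
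\[
\eta_i(k+1)=\delta_{i,k}\eta_i(k)+m_i\eta_{i+1}(k)\quad(i<r),\qquad \eta_r(k+1)=\delta_{r,k}\eta_r(k)
\]
with $\delta_{i,k}>0$. We have $\var(\eta_r)=0$, and \eqref{eq:rolle} yields $\var(\eta_1)\le r-1$. Since $\eta_1=\xi_1$, the claim follows.

(ii) We first prove the bound for systems of the special form
\begin{equation}\label{eq:positive}
\zeta_i(k+1)=\mu_i\zeta_i(k)+\rho_i(k)y(k),\qquad y=\sum_{i=1}^r\zeta_i,\qquad 0<\mu_1<\dots<\mu_r,\qquad\rho_i(k)\ge0,
\end{equation}
by induction on $r$. For $r=1$, the sign of $y$ is constant. For $r>1$, let $\zeta^\ast$ be the solution with $\zeta_i^\ast(0)=1$ for all $i$, and let $y^\ast$ be its output. Both remain positive. Put $t:=y/y^\ast$ and $\tilde\zeta:=\zeta-t\zeta^\ast$. Then $\sum_i\tilde\zeta_i=0$ and
\[
\tilde\zeta_i(k+1)=\mu_i\tilde\zeta_i(k)-\big(t(k+1)-t(k)\big)\zeta^\ast_i(k+1).
\]
Let $\zeta_i':=(\mu_r-\mu_i)\tilde\zeta_i$ for $i<r$ and $y':=\sum_{i<r}\zeta_i'$. Summing the last equation over $i$, and then substituting the result back into it, gives
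\[
t(k+1)-t(k)=-\frac{y'(k)}{y^\ast(k+1)},\qquad
\zeta_i'(k+1)=\mu_i\zeta_i'(k)+\frac{(\mu_r-\mu_i)\zeta_i^\ast(k+1)}{y^\ast(k+1)}\,y'(k).
\]
The second relation is of the form \eqref{eq:positive} with dimension $r-1$, so $\var(y')\le r-2$. The first relation and \eqref{eq:rolle} give $\var(y)=\var(t)\le r-1$.

We now reduce the general case to \eqref{eq:positive}. Let $\chi_\theta(\lambda):=\det(\lambda I-M-\theta bc^\top)=p(\lambda)-\theta\tilde p(\lambda)$, where $\tilde p(\lambda)=c^\top\adj(\lambda I-M)b$. The polynomial $Y_k(\lambda):=c^\top\adj(\lambda I-M)\xi(k)$ has degree at most $r-1$, and its coefficient of $\lambda^{r-1}$ is $y(k)$. From $\adj(\lambda I-M)M=\lambda\adj(\lambda I-M)-p(\lambda)I$, we obtain
\begin{equation}\label{eq:poly}
Y_{k+1}(\lambda)=\lambda Y_k(\lambda)-y(k)\chi_{\theta_k}(\lambda).
\end{equation}
We factor $\chi_\theta=e\,\chi^0_\theta$ as follows. If $\Theta$ is a point or $\tilde p=0$, we take $\chi_\theta^0=1$. Otherwise, $e$ is the monic greatest common divisor of $p$ and $\tilde p$, and $\chi^0_\theta=p_0-\theta p_1$ with coprime $p_0,p_1$. For given $Y_0$, the recursion \eqref{eq:poly} defines $y$ as a continuous function of the $\theta_k$ and of the monic polynomial $e$. Since $\var(y)\ge r$ is an open condition, it suffices to prove the bound after arbitrarily small perturbations of these data.

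If $\chi^0_\theta\neq1$, we may thus assume that all $\theta_k$ lie in a compact interval $\Theta'\subset\interior\Theta$. For $\theta\in\Theta'$, the roots of $\chi^0_\theta$ are simple. Indeed, a multiple root would be a real critical point of $p_0/p_1$, and a suitable small change of $\theta$ would create non-real roots. As $\theta$ runs through $\Theta'$, the ordered roots sweep out compact intervals in $(0,\infty)$. These intervals are disjoint, because a root $\lambda$ determines $\theta=p_0(\lambda)/p_1(\lambda)$. Choose one positive number to the left of the first interval and one number in each gap between consecutive intervals. Let $\omega_0$ be the monic polynomial with these roots. By interlacing, $\chi_\theta^0/\omega_0'<0$ at each of them. If $\chi_\theta^0=1$, put $\omega_0:=1$.

The roots of $e$ are real and positive. After a perturbation, they are also simple and distinct from those of $\omega_0$. Let $\mu_1<\dots<\mu_r$ be the roots of $\omega:=e\,\omega_0$, and set
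\[
\zeta_i(k):=\frac{Y_k(\mu_i)}{\omega'(\mu_i)},\qquad \rho_i(k):=-\frac{\chi_{\theta_k}(\mu_i)}{\omega'(\mu_i)} .
\]
Then $\rho_i(k)$ is zero at the roots of $e$ and positive at those of $\omega_0$. Lagrange interpolation gives $y=\sum_i\zeta_i$, and \eqref{eq:poly} becomes \eqref{eq:positive}.
\end{proof}

\subsection{Consequences for computational complexity}

We can now state our second main result.

\begin{thm}\label{thm:count}
Let Assumption~\ref{assum:smooth} hold, let $\Gamma$ be a finite union of convex sets, and let all $q$ cuts be decoupled (which is automatic for $m=1$).
\begin{enumerate}
\item[(i)] Let $\varepsilon>0$ satisfy $\|J-I\|\le\varepsilon$ for all cuts $H$ and all $J\in\Jc_H$. Along any admissible trajectory, each sequence $y_H(x(k))$ changes sign at most $n$ times within any $\lceil1/\varepsilon\rceil$ consecutive indices. There is a complete list with at most
\[
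S_n(W)^{q\lceil\varepsilon N\rceil}\le(2W^n)^{q\lceil\varepsilon N\rceil}
\]
scenarios, where $W:=\min\{N,\lceil1/\varepsilon\rceil\}$.
\item[(ii)] Suppose that, for every cut $H$, the set $I_H$ has one element (which is again automatic for $m=1$) and all matrices in $\Jc_H$ have only real positive eigenvalues. Along any admissible trajectory, each sequence $y_H(x(k))$ changes sign at most $n$ times in total. For every $N$, there is a complete list with at most $S_n(N)^q\le(2N^n)^q$ scenarios.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a trajectory, a cut $H$, and matrices $J_k$ as in \eqref{eq:LTV}. The subspace $\Nc:=\{z\mid w_H^\top A_H^jz=0\text{ for all }j\ge0\}$ is invariant under $A_H$, and every $J_k$ agrees with $A_H$ on it. By decoupling and the Cayley--Hamilton theorem, it contains all $b_i$ with $i\notin I_H$. Define $z(0):=x(0)-x_H$ and $z(k+1):=J_kz(k)+a_H$. By induction, $x(k)-x_H-z(k)\in\Nc$, and hence $y_H(x(k))=w_H^\top z(k)$. For any $t>0$, we put
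\[
\xi(k):=\begin{pmatrix}z(k)\\t\end{pmatrix},\qquad
M_k:=\begin{pmatrix}J_k&a_H/t\\0&1\end{pmatrix},\qquad
c:=\begin{pmatrix}w_H\\0\end{pmatrix}.
\]
This is a system as in Lemma~\ref{lem:signs}, with $r=n+1$ and output $y_H(x(k))$.

(i) A block of at most $\lceil1/\varepsilon\rceil$ indices involves $\nu<1/\varepsilon$ steps. Since $\|M_k-I\|\le\varepsilon+\|a_H\|/t$, Lemma~\ref{lem:signs}(i) applies for large $t$ and allows at most $n$ sign changes. Divide $\{0,\dots,N-1\}$ into at most $\lceil\varepsilon N\rceil$ blocks of length at most $W$. For each block and each cut, select one of the sign sequences counted in \eqref{eq:Sn}. The scenarios generated by all such selections form a complete list.

(ii) The eigenvalues of the augmented matrices are those of the matrices in $\Jc_H$ together with $1$. Hence, Lemma~\ref{lem:signs}(ii) applies to the whole horizon, and a single block suffices.
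\end{proof}

These lists are explicit, and no feasibility problem over the horizon is needed to obtain them. The offline pruning proposed in \cite{KS22} can still be applied afterwards.

Part (i) is effective for systems close to the identity, such as Euler discretizations. For a single input, we can also remove $q$ from the exponent and replace the duration of the horizon by the optimal cost. The latter step uses the familiar observation that a trajectory of bounded cost spends only a bounded time away from the origin (see, e.g., \cite{SR98}).

\begin{cor}\label{cor:sampled}
Let $m=1$. Fix $\Xc$, $d_1$, and $g_1$ as in Theorem~\ref{thm:class}, and fix $c_0>0$. Consider any step size $h>0$ and any system \eqref{eq:normal} with $\|A-I\|,\|a\|,\|b_1\|\le c_0h$.
\begin{enumerate}
\item[(i)] There is a $\tau>0$, depending only on the fixed data, such that for every $N$ there is a complete list with at most $(2s^2N^n)^{\lceil T/\tau\rceil}$ scenarios, where $T:=Nh$.
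\item[(ii)] Suppose further that $0\in\interior\Xc$, $g_1(0)\neq0$, $\varphi\ge0$, and $\hat\ell(x,v)\ge h\,\kappa(\|x\|)$ for a strictly increasing function $\kappa$ with $\kappa(0)=0$. There is a $C>0$, depending only on the fixed data and $\kappa$, such that every finite value $V(x)$ can be determined, without prior knowledge of its size, by solving at most
\[
(1+2s^2N^{n+1})^{1+CV(x)}
\]
convex subproblems.
\end{enumerate}
\end{cor}

\begin{proof}
For $m=1$, the cuts are disjoint in $\Xc$, so $s=q+1$. The case $q=0$ is trivial. By Lemma~\ref{lem:sector} and compactness, there are $c_1,c_2>0$, depending only on the fixed data, such that $\varepsilon=c_1h$ is admissible in Theorem~\ref{thm:count}(i) and $\|f(x,u)-x\|\le c_2h$ on $\Xc\times\Uc$.

(i) Let $\Delta>0$ be the smallest distance between two of the sets $H\cap\Xc$, with $\Delta:=\infty$ for $q=1$. Put $\tau:=\min\{1/c_1,\Delta/c_2\}$. Divide the horizon into at most $\lceil T/\tau\rceil$ blocks of length $\lceil\tau/h\rceil$, of which only the last may be shorter. The polygon through the states of one block lies in $\Xc$ and is shorter than $c_2\tau\le\Delta$, so it meets at most one cut. The signs for all other cuts are constant on the block and are fixed by a cell containing the first state. Choosing this cell, the exceptional cut, and its sign sequence, we obtain at most $2s^2N^n$ patterns per block.

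(ii) Choose $\delta>0$ such that the closed ball of radius $2\delta$ about the origin lies in a cell, say $\Xc_1$. Use the construction from (i) with $\tau$ reduced, if necessary, so that $c_2\tau\le\delta$. Call a block \emph{active} for a trajectory if one of its states has norm larger than $2\delta$. All states in such a block have norm at least $\delta$. An active block of full length thus costs at least $1/C:=\tau\kappa(\delta)$.

Let $\Lc_K$ consist of the scenarios that use a pattern from (i) on at most $K$ blocks and $\Xc_1$ on all others. These lists are nested, and
\[
|\Lc_K|\le\sum_{j=0}^K N^j(2s^2N^n)^j\le(1+2s^2N^{n+1})^K .
\]
A trajectory not covered by $\Lc_K$ has at least $K+1$ active blocks, and so it costs at least $K/C$. We compute the best value $V_K$ over $\Lc_K$ for $K=1,2,\dots$ and stop when $V_K<K/C$. At that point, $V_K=V(x)$. For $K=\lfloor CV(x)\rfloor+1$, we have $V(x)<K/C$ and hence $V_K=V(x)$, so the procedure has stopped by then.
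\end{proof}

\subsection{Lower bounds}

We finally show that other decompositions of $\Pc_N$ cannot do substantially better than Theorem~\ref{thm:count}(i). We call a trajectory \emph{strict} if $x(k)\in\Omega$ and $u(k)\in\interior\Uc$ for all $k<N$. A strict trajectory is covered by exactly one scenario.

\begin{lem}\label{lem:lower}
The number of scenarios that cover a strict trajectory is at most $s_N$.
\end{lem}

\begin{proof}
We use $(x(0),v(0),\dots,v(N-1))\in\R^{n+mN}$ as affine coordinates for $\Pc_N$. Around a strict trajectory, there is a ball of strict trajectories with the same scenario. In any finite convex decomposition of $\Pc_N$, some set has an interior point in this ball. Suppose that one set has such interior points for two different scenarios. The segment between them lies in the interior of $\Pc_N$ and contains a trajectory with some $x(k)$, $k<N$, on a cut $H$. For $i\in I_H$, the constraints then force $v_i(k)=d_i(x(k))$. Since $x(k)$ does not depend on $v(k)$, changing $v_i(k)$ alone leaves $\Pc_N$. This is impossible at an interior point.
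\end{proof}

\begin{prop}\label{prop:sharp}
There are single-input systems with one cut and an affine gain for which the following holds.
\begin{enumerate}
\item[(i)] For any $n\ge1$ and $N>n$, one can have $\varepsilon=1/N$ and $s_N\ge\binom{N-1}{n}$. Theorem~\ref{thm:count}(i) is then sharp up to a factor that tends to $2$ as $N\to\infty$.
\item[(ii)] For $n=2$ and any power of two $P\ge128$, one can have $\varepsilon=4\pi/P$ and $s_N\ge(P/51)^{\lfloor N/P\rfloor}$ for all $N$. For $N\ge P$, Theorem~\ref{thm:count}(i) then determines $\log s_N$ up to an absolute constant factor.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $h=1/N$ and $\Xc=[-\mathrm e^{n+1},\mathrm e^{n+1}]^n$, and consider
\[
x_i^+=x_i+hx_{i+1}\quad(i<n),\qquad x_n^+=x_n+h(1+x_1u).
\]
The cut is $x_1=0$. Each $J-I$ is $h$ times a cyclic shift with weights of modulus at most one, so $\varepsilon=h$ is admissible. Choose any $n$ of the $N-1$ numbers $(k+\frac12)h$, $k=0,\dots,N-2$. Let $Q$ be the polynomial of degree $n$ with these roots and leading coefficient $1/n!$. Let $x_{i+1}(k)$ be its $i$-th forward difference quotient with step $h$ at $kh$. This defines a trajectory for $u=0$. By the mean value theorem, $x_{i+1}(k)$ is a value of $Q^{(i)}$ on $[0,n+1]$, so $|x_{i+1}(k)|\le(n+1)^{n-i}/(n-i)!<\mathrm e^{n+1}$. The trajectory is strict, and different choices of roots give different scenarios. Lemma~\ref{lem:lower} yields the lower bound, while the upper bound is $S_n(N)$.

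(ii) Identify $\R^2$ with $\mathbb C$, let $\alpha=2\pi/P$ and $\Xc=\{|x|\le3\}$, and consider
\[
x^+=\mathrm e^{\iu\alpha}x+\alpha v,\qquad v=g(x)u,\qquad g(x)=1+\re x .
\]
Here, $\varepsilon=2\alpha$ is admissible. Start at $x(0)=-2\iu$, choose an integer $0\le j\le P/(16\pi)$, and put $\delta:=x(0)(\mathrm e^{\iu j\alpha}-1)$, so that $|\delta|\le1/4$. Apply
\[
v(k)=\tfrac2\pi\re\big(\delta\,\mathrm e^{\iu(k+1)\alpha}\big)\qquad\text{for }k=0,\dots,P/2-1 .
\]
The variable $z(k):=\mathrm e^{-\iu k\alpha}x(k)$ has increments $\frac\alpha\pi(\delta+\bar\delta\,\mathrm e^{-2\iu(k+1)\alpha})$. Hence, $z(P/2)=z(0)+\delta$, and $|z(k)-z(0)|\le2|\delta|\le1/2$ for $k\le P/2$. For these $k$, we get $|x(k)|\le5/2$ and $g(x(k))\ge1/2+2\sin(k\alpha)\ge1/2$. The required inputs thus satisfy $|u(k)|\le1/\pi$.

Now apply $u=0$. Then $x(k)=-2\iu\,\mathrm e^{\iu(k+j)\alpha}$, and the state returns to $-2\iu$ at $k=P-j$. No state lies on the cut, because this would require $(k+j)/P\in\{7/12,11/12\}$. The gain first becomes negative at $k=\lceil7P/12\rceil-j$, so the scenario determines $j$. We concatenate $\lfloor N/P\rfloor$ such laps, each with at least $P/51$ choices of $j$, and continue with $u=0$. The resulting trajectories are strict and have distinct scenarios, so Lemma~\ref{lem:lower} applies. For $N\ge P$, the logarithms of both bounds are of order $(N/P)\log P$.
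\end{proof}

\begin{remark}\label{rem:necessary}
Exponential growth in $N$ can return when any one of our hypotheses is dropped.

\emph{Systems far from the identity.} Let $x^+=4s\cos(x)u$ on $\Xc=[-\pi/2,(s-1/2)\pi]$, which has $s$ cells. Every sequence in $\{0,\pi,\dots,(s-1)\pi\}$ is a strict trajectory. Hence, $s_N=s^N$.

\emph{A cut that is not decoupled.} Let $x_1^+=x_1+hu_1$ and $x_2^+=x_2+hx_1u_2$ on $[-1,1]^2$ with $0<h\le1$. Every sequence with $x_1(k)=\pm h/4$ and $x_2(k)=0$ is strict. Hence, $s_N=2^N$, however small $h$ is.

\emph{A gain with a kink.} Let $x^+=x+h(1+|x|)u$ on $[-1,1]$ with $0<h\le1/2$, so that Lemma~\ref{lem:sufficient} applies with $s=2$. Start at $\pm h/4$, apply $u=1$, and move to either of the points $\pm h/4$ in two further steps. This is possible because the distance is at most $2h$. Repetition gives $2^{\lfloor N/3\rfloor}$ admissible trajectories with different sequences of starting signs. The midpoint of any two of them contains the inadmissible transition from $0$ to $h(1+h/4)$. By the usual midpoint argument (see, e.g., \cite{LVZ22}), $s_N\ge2^{\lfloor N/3\rfloor}$.
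\end{remark}

\section{Examples}\label{sec:examples}

The first example lies outside the class of \cite{KS22}, and the other two are taken from that paper. All numbers below are obtained analytically.

\begin{exmp}
On $\Xc=[-1,3]\times[-2,2]$, consider the system with nonlinear drift
\[
x_1^+=x_1+hx_2,\qquad x_2^+=x_2+h\big(-\tfrac18\sin(2x_1)+u\cos x_1\big).
\]
Here, $g=\cos x_1$ and $d=-\frac18\sin(2x_1)$, and the only cut is $x_1=\pi/2$. Away from it, we have $(|g|\pm d)''=-|\cos x_1|\pm\sin x_1\cos x_1\le0$. Theorem~\ref{thm:class} gives $s_1=2$. Since $|d+gu|\le\frac54|x_1-\pi/2|$, every $J\in\Jc_H$ has the form
\[
J=I+h\begin{pmatrix}0&1\\\theta&0\end{pmatrix}\qquad\text{with }|\theta|\le\tfrac54 .
\]
We may therefore take $\varepsilon=5h/4$. Whenever $Nh\le0.8$, Theorem~\ref{thm:count}(i) provides a complete list with $S_2(N)=N^2-N+2$ scenarios. For $N=100$, these are $9902$ subproblems instead of $2^{100}\approx1.3\cdot10^{30}$.
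\end{exmp}

\begin{exmp}
After scaling the input to $[-1,1]$, Example~2 of \cite{KS22} has $\Xc=[-2,2]^2$, $a=0$, $d=0$, and
\[
A=\begin{pmatrix}1&0.1\\0.1&1\end{pmatrix},\qquad b=\begin{pmatrix}0.01\\0.05\end{pmatrix},\qquad g(x)=8\cos\big(\tfrac{3\pi}{8}(x_1-x_2)\big).
\]
The two cuts are the zero sets of $y_\pm:=\pm(x_1-x_2)-4/3$, and $|g|\le3\pi|y_\pm|$. The matrices in $\Jc_H$ have the form $A+\theta b\,(1\ \ {-1})$ with $|\theta|\le3\pi$. Their eigenvalues are $1.1$ and $0.9-0.04\,\theta>0.52$. Theorem~\ref{thm:count}(ii) thus gives a polynomial bound for all horizons.

In this example, \eqref{eq:LTV} reveals more, since it reduces to the scalar recursions
\[
y_\pm(k+1)=\lambda_{\pm,k}\,y_\pm(k)-\tfrac2{15}\qquad\text{with }\lambda_{\pm,k}>0 .
\]
A trajectory can neither leave the middle cell nor jump from one outer cell to the other. Hence, $2N+1$ scenarios form a complete list. For $N=15$, this is the number $31$ found numerically in \cite{KS22}.
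\end{exmp}

\begin{exmp}
Theorem~\ref{thm:class} can also rule out a decomposition. Example~1 of \cite{KS22} uses the same $A$, $b$, and $\Xc$. In the arXiv version, its gain is printed as $g(x)=\frac3{64}x_1^2-\frac18x_1x_2+\frac3{64}x_2^2-2$. Along the diagonal, $|g(t,t)|=2+t^2/32$ is strictly convex. Since (b) implies that $|g|$ is concave near the origin, no finite convex decomposition exists for these coefficients. They appear to be misprinted, as the zeros $\pm(2,-2)$ mentioned there are not zeros of this function.
\end{exmp}

\section{Summary and Outlook}\label{sec:summary}

Under Assumption~\ref{assum:smooth}, we characterized the input-affine systems whose transition set is a finite union of convex sets, and we identified the smallest decomposition. The resulting structure limits how often a trajectory can change cells. For a single input, or for several inputs with decoupled cuts, polynomially many convex subproblems therefore suffice when $\varepsilon N$ is bounded, as for Euler discretizations of a fixed time span, or when the condition of Theorem~\ref{thm:count}(ii) holds.

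Several questions remain. Our characterization refers to the original state coordinates, and nonlinear state transformations may give access to further systems. Non-differentiable gains, such as the piecewise affine ones in \cite{KS22}, are covered only by Lemma~\ref{lem:sufficient}. Finally, our lower bounds concern decompositions that serve all cost functions at once. For a specific cost, fewer scenarios may suffice even in the cases of Remark~\ref{rem:necessary}.

\end{document}
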